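\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pf}{\noindent\textbf{Proof}\newline}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Complex zeros of the partition function\\ in analogical neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.} We study the zeros, in the complex plane of the inverse noise $\beta$, of the partition function of a Hopfield network with $N$ neurons and $\alpha N$ Gaussian patterns.

If the neurons have independent Gaussian thresholds of any positive variance, then every disc centred on the positive real axis contains at least $cN$ zeros, with probability tending to one. The constant $c>0$ depends on the disc and on the parameters. The same holds for the Sherrington--Kirkpatrick model in a Gaussian random field. Zeros therefore have positive density arbitrarily close to every temperature, including the replica symmetric phase.

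For a uniform threshold $h$ we do not obtain a density, but we determine the zero-free region. A point $\beta\ge0$ has a complex neighbourhood that is free of zeros with probability tending to one if and only if $h=0$ and $\beta<1/(1+\sqrt\alpha)$.}

\section{Introduction}

The free energy of the Hopfield network at high storage, first studied by Amit, Gutfreund and Sompolinsky \cite{ags}, is now known at every noise level, both for Gaussian patterns \cite{ccm} and for Boolean ones \cite{ali} (see also \cite{bd}). Much less is known about how a single large network depends on the noise.

Barra and Guerra \cite{bg} derived constraints on the overlaps of the analogical network, the one with Gaussian patterns. They required that the response of the internal energy to the inverse noise $\beta$ should not diverge with the size. Here we ask where such a requirement can hold at all orders. The successive responses are the Taylor coefficients of $\ln Z_N$, and their growth is governed by the nearest complex zero of $Z_N$. So we are led to the question of Yang, Lee and Fisher \cite{yl,fisher}: where do the zeros approach the real axis?

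In the mean field glasses whose zeros have been located, they stay away from the high temperature phase. This is the case for the random energy model \cite{derrida,kk} and the spherical Sherrington--Kirkpatrick (SK) model \cite{ssk}, and it is the replica prediction for other spherical models \cite{ot}. The closest rigorous work on Ising spins is by Bencs, Liu and Regts \cite{blr}. For mixed $p$-spin models without external field, they bound the number of zeros in the second moment regime by a constant, and use this to compute $Z_N$ (see also \cite{static}). One might expect the same picture throughout a replica symmetric phase. We show that it fails in the presence of a field.

Our main result, Theorem \ref{main}, concerns networks whose thresholds are independent Gaussian variables of positive variance. At every load, every disc centred on the positive axis contains a number of zeros of order $N$. The theorem also covers the SK model in a Gaussian field. In these models $N^{-1}\ln|Z_N|$ is therefore never described, in a complex neighbourhood of a positive $\beta$, by the analytic continuation of the free energy.

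For a uniform threshold $h$, including the model $h=0$ of \cite{bg}, we prove a weaker statement that is sharp in the parameters. Zeros stay away from the ergodic region $h=0$, $\beta<1/(1+\sqrt\alpha)$ (Theorem \ref{ergodic}). Every neighbourhood of every other point $\beta\geq0$ contains a zero with probability bounded away from zero (Theorem \ref{uniform}).

The mechanism is a mean field version of the Griffiths singularities \cite{griffiths}, whose zeros have been studied on diluted graphs in \cite{matsuda}. A neuron contributes a factor $\cosh\beta X(\beta)$, where $X$ is its cavity field. The slope of $X$ is unbounded over the neurons, so a small but positive fraction of them see a field that changes sign very steeply. Each of these should produce a zero near the axis. Since the cavity method is not available at complex $\beta$, we use it only on the real axis and reach the complex plane through exact algebraic properties of $Z_N$. We need neither a Parisi formula nor ultrametricity.

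Two ingredients have antecedents. Normal families are used to draw consequences from the absence of zeros in \cite{regts}. Distinguishing two temperatures through the law of a single magnetization is familiar from work on chaos \cite{cp}. Temperature chaos itself, proved for the zero-field SK model in \cite{al}, plays no role here.

Section 2 defines the model. Section 3 proves the positive density of zeros. Section 4 treats uniform thresholds outside the ergodic region, and Section 5 treats that region. Section 6 summarizes what is proved and what remains open.

\section{Definition of the model}

We consider $N$ neurons $\sigma_i=\pm1$ and $k$ patterns, with $k/N\to\alpha\in(0,\infty)$. The vectors $\xi_i=(\xi_i^1,\dots,\xi_i^k)$ are independent standard Gaussian vectors, and $\Xi$ is the $k\times N$ matrix with columns $\xi_i$. The thresholds $h_i$ are independent of each other and of $\Xi$. They are Gaussian with mean $h\in\R$ and variance $\Delta^2\ge0$. The vector of Mattis magnetizations, the Hamiltonian and the partition function are
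\begin{equation}
\begin{gathered}
m(\sigma)=\frac1N\sum_{i}\sigma_i\xi_i,\qquad
H_N(\sigma)=-\frac N2|m(\sigma)|^2-\sum_i h_i\sigma_i,\\
Z_N(z)=\sum_\sigma e^{-zH_N(\sigma)},\qquad z\in\mathbb C .
\end{gathered}
\end{equation}
For $h=\Delta=0$ this is the function $\tilde Z$ of \cite{bg}. Removing the self-couplings does not change its zeros. We write $\cN_N(D)$ for the number of zeros in an open disc $D$, counted with multiplicity, and we set $\beta_c=1/(1+\sqrt\alpha)$.

For real $\beta$, let $\omega=\omega_\beta$ be the Boltzmann state, $\Omega$ its product over replicas, and $\langle\cdot\rangle=\E\Omega(\cdot)$. The two overlaps are
\[
q_{12}=\sigma^1\cdot\sigma^2/N,\qquad p_{12}=m(\sigma^1)\cdot m(\sigma^2).
\]
Up to a factor $\beta/\alpha$, the second plays the role of the overlap between the Gaussian spins of \cite{bg}. A superscript $c$ refers to a cavity network, in which some neurons are deleted and the factor $1/N$ is kept.

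We write ``w.h.p.'' for ``with probability tending to one''. Put $\kappa_N=\|\Xi\|/\sqrt N$ and $K=2+\sqrt\alpha$, so that $|m|\le\kappa_N$. We use the standard bound \cite{ds}
\[
\PP\big(\kappa_N>1+\sqrt{k/N}+t\big)\le e^{-Nt^2/2}.
\]
It shows that $\kappa_N\le K$ w.h.p., and that $\E e^{a\kappa_N^2}$ is bounded for each $a$ and large $N$. In particular $|H_N|\le CN$ w.h.p. Jensen's formula then gives $\cN_N(D)\le C_DN$ w.h.p. for each disc centred on the real axis.

\section{Density of the zeros with random thresholds}

\begin{theorem}\label{main}
Let $\alpha>0$, $h\in\R$ and $\Delta>0$. For every disc $D$ centred at a point of $(0,\infty)$ there is $c>0$ such that
\[
\lim_{N\to\infty}\PP\big(\cN_N(D)\ge cN\big)=1 .
\]
The same holds for the SK Hamiltonian $-\sum_{i<j}J_{ij}\sigma_i\sigma_j-\sum_ih_i\sigma_i$, with the same fields $h_i$ and independent centred Gaussian couplings of variance $1/N$.
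\end{theorem}

We shrink $D$ so that its closure lies in $\{\operatorname{Re}z>0\}$. We fix two intervals $I_0=[b_0,b_1]$ and $I_1=[b_2,b_3]$ in $D$, with $b_0<b_1<b_2<b_3$.

The plan is to find a set of neurons that readily fire together for $\beta\in I_0$, and are very unlikely to do so for $\beta\in I_1$. The probability of this event is a meromorphic function of $\beta$, and we show that it cannot be large at complex $\beta$. It must then have many poles.

The first step is a linear function of $m$ that separates the two intervals.

\begin{lemma}\label{sep}
There are a bounded function $\psi\not\equiv 0$, constant on finitely many intervals of $(0,\infty)$ and zero elsewhere, and numbers $\gamma,\eta>0$, with the following properties. Put
\[
v=\frac1N\sum_i\psi(h_i)\xi_i,\qquad x(\sigma)=v\cdot m(\sigma).
\]
For each $\beta\in I_0$ and $\varepsilon>0$, w.h.p. $\omega_\beta(x\ge3\gamma)\ge e^{-\varepsilon N}$. For each $\beta\in I_1$, w.h.p. $\omega_\beta(x\ge\gamma)\le e^{-\eta N}$.
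\end{lemma}
\pf
For $L\ge1$, to be chosen, let
\[
\psi=\frac{\mathbf 1_{[L+2,L+3)}}{\PP(L+2\le h_1<L+3)}-\frac{\mathbf 1_{[L,L+1)}}{\PP(L\le h_1<L+1)},\qquad \psi_i=\psi(h_i).
\]
Thus $\E\psi_1=0$ and $\E|\psi_1|=2$. For $0\le\lambda\le1/\|\psi\|_\infty$, add $\lambda Nx$ to the exponent $-\beta H_N$. Denote the resulting objects by $Z_\lambda$, $\omega_\lambda$ and $\langle\cdot\rangle_\lambda$. The constants $c,C$ below do not depend on $L$, $\lambda$ or $\beta\in[b_0,b_3]$.

Deleting neuron $1$, we have
\begin{equation}\label{onesite}
Z_\lambda=Z^c_\lambda\sum_{s=\pm1}\exp\Big(s\beta h_1+\big(\tfrac\beta2+s\lambda\psi_1\big)\frac{|\xi_1|^2}N\Big)\,A_s,
\qquad A_s=\omega^c_\lambda\big(e^{\xi_1\cdot w_s}\big),
\end{equation}
where $w_s=s(\beta m^c+\lambda v^c)+\lambda\psi_1m^c$. Given $h_1$, the vector $w_s$ is independent of $\xi_1$, and $|w_s|\le(\beta+2)\|\Xi^c\|/\sqrt N$. By Jensen's inequality, each positive or negative moment of $A_s$ is therefore bounded, uniformly in $h_1$. This has two consequences. First,
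\begin{equation}\label{flip}
\E\big[\omega_\lambda(\sigma_1=-1)\,\big|\,h_1\big]\le Ce^{-2\beta h_1}.
\end{equation}
Second, $\ln(Z_\lambda/Z_\lambda^c)$ has bounded second moment. By the Efron--Stein inequality, the variance of
\[
\Lambda(\lambda)=\frac1N\ln\omega_\beta(e^{\lambda Nx})=\frac1N\ln\frac{Z_\lambda}{Z_0}
\]
is $O(1/N)$.

\emph{Lower bound.} Take $\lambda=0$ and put $y(t)=\E[\omega(\xi_1\cdot m)\,|\,h_1=t]$. We have $\xi_1\cdot m=\xi_1\cdot m^c+\sigma_1|\xi_1|^2/N$. The mean of $\xi_1\cdot m^c$ given $\sigma_1=s$ is the derivative at $s\beta$ of the convex function $a\mapsto\ln\omega^c(e^{a\xi_1\cdot m^c})$. It is therefore at least as large for $s=1$ as for $s=-1$, and
\[
\partial_{h_1}\omega(\xi_1\cdot m)\ge\beta\big(1-\omega(\sigma_1)^2\big)\frac{|\xi_1|^2}N
\ge\beta\,e^{-2\beta|h_1|-|\ln(A_+/A_-)|}\,\frac{|\xi_1|^2}N .
\]
Here we used $\omega(\sigma_1)=\tanh(\beta h_1+\frac12\ln(A_+/A_-))$. Hence $y'(t)\ge ce^{-2\beta t}$ for $t\ge0$ and large $N$, and
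\begin{equation}\label{lower}
\langle x\rangle_0=\E\,\psi(h_1)y(h_1)\ge y(L+2)-y(L+1)\ge ce^{-2\beta(L+2)}.
\end{equation}

\emph{Upper bound.} The gradient of the exponent with respect to $\xi_i$ is $\beta\sigma_im+\lambda(\psi_im+\sigma_iv)$. Put $\theta(\sigma)=N^{-1}\sum_i\psi_i\sigma_i$. Integration by parts in $x=N^{-1}\sum_i\psi_i\,\xi_i\cdot m$ gives
\[
\langle x\rangle_\lambda=\Big\langle\theta(\sigma^1)\Big(\frac kN+\beta|m(\sigma^1)|^2\Big)-\beta\,\theta(\sigma^2)\,p_{12}\Big\rangle_\lambda+O\big(\lambda\|\psi\|_\infty^2\big).
\]
Now $|\theta|\le|N^{-1}\sum_i\psi_i|+N^{-1}\sum_i|\psi_i|(1-\sigma_i)$. The first term tends to zero in mean, and (\ref{flip}) bounds the second. Therefore
\begin{equation}\label{upper}
\langle x\rangle_\lambda\le Ce^{-2\beta L}+C\lambda\|\psi\|^2_\infty+o(1).
\end{equation}

\emph{Choice of the parameters.} Put $4\gamma=ce^{-2b_1(L+2)}$, with $c$ as in (\ref{lower}). Since $b_2>b_1$, we can fix $L$ so large that $Ce^{-2b_2L}\le\gamma/4$. By convexity,
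\[
\lambda\langle x\rangle_0\le\E\Lambda(\lambda)\le\lambda\langle x\rangle_\lambda .
\]
For $\beta\in I_1$, fix $\lambda>0$ with $C\lambda\|\psi\|_\infty^2\le\gamma/4$. By (\ref{upper}), $\Lambda(\lambda)\le3\lambda\gamma/4$ w.h.p. Markov's inequality gives the second claim with $\eta=\lambda\gamma/4$.

For $\beta\in I_0$ and any small $\lambda>0$, (\ref{lower}) gives $\Lambda(\lambda)\ge7\lambda\gamma/2$ w.h.p. Also $|x|\le\|\psi\|_\infty K^2$ w.h.p., so
\[
e^{7\lambda\gamma N/2}\le e^{3\lambda\gamma N}+e^{\lambda\|\psi\|_\infty K^2N}\omega_\beta(x\ge3\gamma).
\]
Taking $\lambda$ small gives the first claim. $\Box$

\medskip
We now select the neurons. Let $T\ge2$ and $W=[-2\gamma T-1,-2\gamma T]$. If $h_i\in W$ then $\psi_i=0$, so $\xi_i$ does not enter $v$. For such $i$ write
\[
\xi_i=s_iv+\xi_i^\perp,\qquad \xi_i^\perp\cdot v=0 .
\]
Condition on the thresholds and on the remaining vectors $\xi_j$. Then the $s_i$ are independent centred Gaussian variables of variance $|v|^{-2}$, and the $\xi_i^\perp$ are independent of them and standard Gaussian on $v^\perp$.

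Since $|v|^2\to\alpha\E\psi_1^2>0$ in probability, w.h.p. a fixed positive fraction of the neurons satisfy
\[
h_i\in W,\qquad s_i\in[T,T+1].
\]
For small $\delta>0$, let $S$ consist of the first $M=\lfloor\delta N\rfloor$ of them. Define
\begin{equation}
R(z)=\frac1{Z_N(z)}\sum_{\sigma:\ \sigma_i=1\ \forall i\in S}e^{-zH_N(\sigma)} .
\end{equation}
From now on, constants may depend on $\psi$ and $\gamma$, but not on $T$ or $\delta$.

\begin{lemma}\label{real}
Let $\delta$ be small enough, depending on $T$. For each $\beta\in I_0$, w.h.p. $\ln R(\beta)\ge-CM$. For each $\beta\in I_1$, w.h.p. $\ln R(\beta)\le-(b_2\gamma T-C)M$.
\end{lemma}
\pf
Delete the neurons in $S$. Write $\sigma=(\tau,\sigma^c)$, $x^c=v\cdot m^c$ and $w_\tau=\sum_{i\in S}\tau_i\xi_i^\perp$. Then
\[
-H_N(\sigma)=-H^c(\sigma^c)+\sum_{i\in S}\tau_i(h_i+s_ix^c)+w_\tau\cdot m^c+\frac1{2N}\Big|\sum_{i\in S}\tau_i\xi_i\Big|^2 .
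\]
On $\{\kappa_N\le K\}$ the last term is at most $K^2M/2$, and $|x^c|\le C$. Hence
\begin{equation}\label{split}
-H_N(\sigma)=-H^c(\sigma^c)+T(x^c-2\gamma)\sum_{i\in S}\tau_i+w_\tau\cdot m^c+O(M).
\end{equation}
Moreover $|x-x^c|\le C\delta T\le\gamma/2$ for small $\delta$. Put
\[
Q_\pm=\sum_{\sigma^c}\exp\beta\big(-H^c(\sigma^c)\pm TM(x^c-2\gamma)\big),
\]
and let $Q_\pm(\tau)$ be the same sum with the additional factor $e^{\beta w_\tau\cdot m^c}$.

Condition on everything except $(\xi_i^\perp)_{i\in S}$, and suppose that $\|\Xi^c\|\le K\sqrt N$. The mean of $Q_\pm(\tau)$ is at most $e^{CM}Q_\pm$. By Markov's inequality and a union bound, w.h.p.
\begin{equation}\label{Qup}
Q_\pm(\tau)\le e^{CM}Q_\pm\qquad\text{for all }\tau .
\end{equation}
By Jensen's inequality, $\ln(Q_\pm(\pm\mathbf 1)/Q_\pm)$ is bounded below by a centred Gaussian variable of variance at most $CM$. With (\ref{split}), w.h.p.
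\begin{equation}\label{Qlow}
Z_N(\beta)\,\omega_\beta(\tau=\pm\mathbf 1)\ge e^{-CM}Q_\pm .
\end{equation}

Let $\beta\in I_0$. When $x^c\ge2\gamma$, the second term of (\ref{split}) is largest for $\tau=\mathbf 1$. By (\ref{Qup}) and (\ref{Qlow}),
\[
\omega_\beta(x\ge3\gamma)\le\omega_\beta(x^c\ge2\gamma)\le e^{CM}Q_+/Z_N(\beta)\le e^{C'M}R(\beta).
\]
Lemma \ref{sep} with $\varepsilon=\delta$ gives the first claim.

Let $\beta\in I_1$. When $x^c\le3\gamma/2$ we have $x^c-2\gamma\le-\gamma-(x^c-2\gamma)$. Hence
\[
R(\beta)\le\omega_\beta(x\ge\gamma)+e^{CM-\beta\gamma TM}\,\frac{Q_-(\mathbf 1)}{Z_N(\beta)}\le e^{-\eta N}+e^{C'M-\beta\gamma TM},
\]
again by (\ref{Qup}) and (\ref{Qlow}). It remains to take $\delta\le\eta/(b_3\gamma T)$. $\Box$

\medskip
The next lemma is the only estimate at complex noise.

\begin{lemma}\label{complex}
Let $\nu$ be the uniform probability on $\partial D$. W.h.p.
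\[
\int\ln^+|R|\,d\nu\le CM\ln T .
\]
\end{lemma}
\pf
Condition on $\Xi$, on the set of $i$ with $h_i\in W$, and on all thresholds outside $W$. This determines $v$ and $S$, say $S=\{1,\dots,M\}$. The variables $h_1,\dots,h_M$ remain independent, with density at most $CT$ on $W$.

Fix $z\in\partial D$. Let $Z^{(j)}$ be the partition function restricted to $\sigma_1=\dots=\sigma_j=1$. Then $R=\prod_{j=1}^MR_j$ with $R_j=Z^{(j)}/Z^{(j-1)}$. Whether $Z^{(M)}(z)$ vanishes does not depend on $h_1,\dots,h_M$, and if it does there is nothing to bound. Otherwise, almost surely,
\[
R_j=\frac1{1+B_je^{-2zh_j}},
\]
where the complex number $B_j$ depends only on $h_{j+1},\dots,h_M$.

If $B_j\ne0$, write $|B_j|=e^{2h_*\operatorname{Re}z}$. Since $|1-e^{-t}|\ge|t|/(1+|t|)$ for real $t$,
\[
|R_j|\le1+\frac1{2\operatorname{Re}z\,|h_j-h_*|}.
\]
Thus the mean of $|R_j|^{1/2}$ over $h_j$ is at most $CT$, whatever the value of $B_j$. Integrating in the order $h_1,h_2,\dots,h_M$ gives $\E|R(z)|^{1/2}\le(CT)^M$. By Jensen's inequality,
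\[
\E\exp\Big(\frac12\int\ln^+|R|\,d\nu\Big)\le1+(CT)^M,
\]
and Markov's inequality concludes the proof. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}}\newline
Let $g$ be the Green function of $D$, and let $P$ denote the Poisson integral. The Poisson--Jensen formula reads $\ln|R|=F_+-F_-$ with
\[
F_+=P[\ln^+|R|]+\sum_{\text{poles }a}g(\cdot,a),\qquad
F_-=P[\ln^-|R|]+\sum_{\text{zeros }a}g(\cdot,a).
\]
Both functions are nonnegative, and $R$ has at most $\cN_N(D)$ poles in $D$.

For $j=0,1$, the integral $\int_{I_j}g(\beta,a)\,d\beta$ is comparable to the distance from $a$ to $\partial D$, uniformly in $a\in D$. The Poisson kernel is bounded above and below on $I_0\cup I_1$. Therefore
\[
\int_{I_1}F_-\le C\int_{I_0}F_-,\qquad \int_{I_0}F_+\le C\Big(\cN_N(D)+\int\ln^+|R|\,d\nu\Big).
\]
It follows that
\begin{equation}\label{PJ}
-\int_{I_1}\ln R\le C\Big(\cN_N(D)+\int\ln^+|R|\,d\nu-\int_{I_0}\ln R\Big).
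\end{equation}

By Fubini's theorem, the set of $\beta$ at which the bounds of Lemma \ref{real} fail has Lebesgue measure tending to zero in probability. On that set we use $-CN\le\ln R\le0$, which holds w.h.p. for all $\beta\in I_0\cup I_1$. With Lemma \ref{complex}, (\ref{PJ}) gives w.h.p.
\[
\cN_N(D)\ge(cT-C\ln T)M .
\]
Choose $T$ so that the bracket is at least $1$, and then choose $\delta$. This proves the theorem for the network.

For the SK model put $m(\sigma)=\sigma/\sqrt N$ and $v=(\psi_i)_{i\le N}/\sqrt N$, so that $x=\theta$. In Lemma \ref{sep} the tilt now only changes each field by at most one. The cavity field of spin $1$ is again Gaussian, so (\ref{flip}) holds, and it gives (\ref{upper}) directly. For (\ref{lower}) take $y(t)=\E[\omega(\sigma_1)|h_1=t]$, whose derivative is $\beta\,\E[1-\omega(\sigma_1)^2|h_1=t]\ge ce^{-2\beta t}$ for $t\ge0$. The variance bound follows from the Efron--Stein inequality over the individual couplings and fields.

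For $h_i\in W$ put $s_i=|v|^{-2}\sum_j\sqrt NJ_{ij}v_j$. These variables are independent given the fields, because $v_j=0$ when $h_j\in W$. Define $S$ as before. For $i\in S$ we then have
\[
(\sqrt NJ_{ij})_{j\notin S}=s_iv+\xi_i^\perp,
\]
with independent standard Gaussian vectors $\xi_i^\perp$ orthogonal to $v$. The interaction inside $S$ is at most $\|J\|M/2$ in absolute value, and $\|J\|\le3$ w.h.p. So (\ref{split}) holds, and the rest of the proof is unchanged. $\Box$

\begin{corollary}
Under the assumptions of Theorem \ref{main}:
\begin{enumerate}
\item[(a)] No subsequence of $N^{-1}\ln|Z_N|$ converges in $L^1(D)$, in probability, to a harmonic function.
\item[(b)] For every $\beta>0$ and $C>0$, w.h.p. there is an order $n\geq1$, depending on $N$ and on the sample, with $|\partial_\beta^n\ln Z_N(\beta)|>C^nn!\,N$.
\end{enumerate}
\end{corollary}
\pf
The Laplacian of $\ln|Z_N|$ is $2\pi$ times the counting measure of the zeros. Testing it against a smooth bump function and applying the theorem to a smaller disc gives (a). If the inequality in (b) fails for all $n$, then $\ln Z_N$ extends holomorphically to $|z-\beta|<1/C$, so that disc contains no zero. $\Box$

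\medskip
For the SK model at small $\beta>0$ the limiting free energy is given by the replica symmetric formula \cite{talagrand}, which is real analytic there. The zeros of Theorem \ref{main} thus leave no singularity in the limiting free energy on that part of the axis.

\section{Uniform thresholds}

In this section $\Delta=0$, so Lemma \ref{complex} is not available. We replace it by an identity among four networks that is special to Gaussian patterns.

\begin{theorem}\label{uniform}
Let $\alpha>0$ and $\Delta=0$. Suppose that either $h\ne0$ and $\beta_0\ge0$, or $h=0$ and $\beta_0\ge\beta_c$. Then for every disc $D$ centred at $\beta_0$,
\[
\liminf_{N\to\infty}\PP\big(\cN_N(D)\ge1\big)>0 .
\]
If all the networks are built from one infinite array $(\xi_i^\mu)$, then almost surely every such $\beta_0$ is a limit of zeros along a sequence of sizes.
\end{theorem}

The vectors $a=(\xi_1+\xi_2)/\sqrt2$ and $b=(\xi_1-\xi_2)/\sqrt2$ are independent standard Gaussian vectors. Delete neurons $1$ and $2$, and split the sum according to the sign of $\sigma_1\sigma_2$. This gives $Z_N=U_a+V_b$, where
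\begin{align*}
U_a(z)&=2e^{z|a|^2/N}\sum_{\sigma^c}e^{-zH^c}\cosh z(\sqrt2\,a\cdot m^c+2h),\\
V_b(z)&=2e^{z|b|^2/N}\sum_{\sigma^c}e^{-zH^c}\cosh z(\sqrt2\,b\cdot m^c).
\end{align*}
Let $a',b'$ be independent copies of $a,b$. Then each of
\begin{equation}\label{four}
f_1=U_a+V_b,\quad -f_2=U_a+V_{b'},\quad -f_3=U_{a'}+V_b,\quad f_4=U_{a'}+V_{b'}
\end{equation}
has the law of $Z_N$, and $f_1+f_2+f_3+f_4=0$.

We use the case of four functions of a theorem of Cartan \cite{cartan} (see also \cite{eremenko}). \emph{Every sequence of quadruples of zero-free holomorphic functions on a disc, with sum zero, has a subsequence of one of two kinds. In the first, there is an index $j$ such that all the ratios $f_i/f_j$ are locally uniformly bounded. In the second, the indices split into two pairs, and within each pair the ratio tends to $-1$ locally uniformly.}

\begin{lemma}\label{cartan}
For positive $\beta\ne\beta'$ in $D$ there is $T$, independent of $N$, with the following property. If
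\begin{equation}\label{reverse}
U_a>T(U_{a'}+V_b+V_{b'})\ \text{ at }\beta,\qquad V_b>T(U_a+U_{a'}+V_{b'})\ \text{ at }\beta',
\end{equation}
then one of the four functions (\ref{four}) has a zero in $D$.
\end{lemma}
\pf
Otherwise there is a sequence of zero-free quadruples satisfying (\ref{reverse}) with $T\to\infty$. All the $U$ and $V$ are positive on the real axis. Hence $(f_2,f_3,f_4)/f_1$ tends to $(-1,0,0)$ at $\beta$ and to $(0,-1,0)$ at $\beta'$. This rules out the second alternative of Cartan's theorem.

In the first alternative, pass to a subsequence along which all the $f_i/f_j$ converge. The limit of $f_1/f_j$ has modulus at least one at $\beta$, so it has no zeros, by Hurwitz's theorem. Then the zero-free functions $f_2/f_1$ converge to a function equal to $-1$ at $\beta$ and to $0$ at $\beta'$. This contradicts Hurwitz's theorem. $\Box$

\medskip
We must show that (\ref{reverse}) has positive probability in the limit. Fix positive $\beta\neq\beta'$ and draw replicas of $m^c$ from both $\omega^c_\beta$ and $\omega^c_{\beta'}$. Along a subsequence, the array of their scalar products converges in law.

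By the Dovbysh--Sudakov theorem \cite[Theorem 1.7]{panchenko}, the limit is generated by two random probability measures $G,G'$ on the pairs $(u,\chi)\in\ell^2\times[0,\infty)$ with $|u|^2+\chi\le K^2$. Each replica independently draws a pair from the measure of its temperature. Distinct replicas have scalar product $u^1\cdot u^2$, and a replica has squared norm $|u|^2+\chi$. (The theorem is stated for one exchangeable array. To apply it, let each replica choose its temperature by a fair coin, and record the choice by adding $0$ or $2K^2$ to its diagonal entry.) Let $\Sigma,\Sigma'\subset\ell^2$ be the supports of the first marginals of $G,G'$.

For an independent standard Gaussian vector $a$, the fields $a\cdot m^c$ of the replicas converge jointly with the array to $y(u)+\sqrt\chi\,\zeta$. Here $y$ is the isonormal process on $\ell^2$, and each replica has its own standard Gaussian variable $\zeta$. Boltzmann averages of exponentials of $a\cdot m^c$ converge jointly with them. Indeed, when $|m^c|\le K$ they are approximated in $L^2$, uniformly in $N$, by averages over finitely many replicas.

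\begin{lemma}\label{parallel}
For every $c>0$ there is $\varepsilon>0$ such that, almost surely, all $u\in\Sigma$ and $u'\in\Sigma'$ of norm greater than $c$ satisfy $\operatorname{dist}(u',\R u)\ge\varepsilon$. If $h\ne0$, then almost surely $\Sigma\ne\{0\}$ and $\Sigma'\ne\{0\}$.
\end{lemma}
\pf
Restore neuron $2$, and record for each replica $s=\sigma_2$ and $Y=\xi_2\cdot m$. We have $m=m^c+s\xi_2/N$. The Boltzmann weight is multiplied by $e^{\beta s(\xi_2\cdot m^c+h)}$, up to a factor that is the same for all configurations.

So the limit law $\mathbf P$ is as follows. Given $G,G'$ and $y$, the replicas are independent. At temperature $\beta$, the pair $(u,\chi)$ has law proportional to $\Phi\,dG$, where
\[
\Phi(u,\chi)=e^{\beta^2\chi/2}\cosh\beta(y(u)+h)\ge1 .
\]
Given also $(u,\chi)$, the variables $s$ and $Y$ have means
\begin{equation}\label{tap}
t=\tanh\beta(y(u)+h),\qquad \bar Y=y(u)+(\alpha+\beta\chi)\,t .
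\end{equation}
The same holds, with primes, at $\beta'$.

\emph{Two inequalities.} Let $w=\sum_\ell c_\ell m^\ell$ be a finite combination of replicas of either temperature. On $\{\kappa_N\le K\}$,
\[
\frac1N\sum_i(\xi_i\cdot w)^2\le K^2|w|^2\le\frac{K^4}N\sum_i\Big(\sum_\ell c_\ell\sigma_i^\ell\Big)^2 .
\]
Multiply by a bounded, nonnegative, continuous function of the scalar products. Use the symmetry among the neurons and let $N\to\infty$. If $\mathcal R$ is the $\sigma$-field of the limiting array, we obtain
\begin{equation}\label{ineq0}
\mathbf E\Big[\Big(\sum_\ell c_\ell Y^\ell\Big)^2\Big|\,\mathcal R\Big]\le K^2|w|^2\le K^4\,\mathbf E\Big[\Big(\sum_\ell c_\ell s^\ell\Big)^2\Big|\,\mathcal R\Big].
\end{equation}
This holds almost surely for all coefficients at once, hence also for $\mathcal R$-measurable ones.

The samples $u^j$ are dense in $\Sigma$. So $\sup_{j\ne1,\ell}|(u^1-u^\ell)\cdot u^j|$ is small if and only if $|u^1-u^\ell|$ is small. It follows that $|u^1|$ is $\mathcal R$-measurable, and so are all the $\chi^\ell$ and all the distances between samples.

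Let $(u,\chi)$ and $(u',\chi')$ be the first replicas at the two temperatures. Let $\mathbf P_0$ be the law under which they are drawn from $G$ and $G'$, independently of $y$. In (\ref{ineq0}), average over the first $n$ replicas within distance $\delta$ of $(u,\chi)$, and likewise for $(u',\chi')$. Let $n\to\infty$ and then $\delta\to0$.

By the law of large numbers, the average of the $Y^\ell$ tends to $\int_B\bar Y\Phi\,dG/\int_B\Phi\,dG$, where $B$ is the ball of radius $\delta$. As $\delta\to0$ this tends to $\bar Y(u,\chi)$ in probability, because $\bar Y\Phi$ and $\Phi$ depend continuously on $(u,\chi)$ in the $L^2$ space of $y$. The same applies to $s$ and $t$. By Fatou's lemma and bounded convergence, for every bounded $\mathcal R$-measurable $\lambda$,
\begin{equation}\label{ineq}
\mathbf E[(\bar Y'-\lambda\bar Y)^2|\mathcal R]\le K^2|u'-\lambda u|^2\le K^4\,\mathbf E[(t'-\lambda t)^2|\mathcal R].
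\end{equation}
In particular $\bar Y'=0$ on $\{u'=0\}$. By (\ref{tap}) this event is null when $h\ne0$. The same holds for $u$, which proves the last claim.

\emph{Nearly parallel states.} Put $\lambda=u\cdot u'/|u|^2$ and
\[
A_\varepsilon=\{|u|>c,\ |u'|>c,\ |u'-\lambda u|<\varepsilon\}.
\]
This is an open condition, so it suffices to show that $\mathbf P_0(A_\varepsilon)=0$ for some $\varepsilon$. Suppose not.

The density of $\mathbf P$ with respect to $\mathbf P_0$ is $\Phi\Phi'/(\int\Phi\,dG\int\Phi'dG')$. Given $G,G'$ and the two pairs, its square and its inverse have expectations bounded by a deterministic constant. Hence, as $\varepsilon\to0$, convergence in probability means the same under $\mathbf P(\cdot|A_\varepsilon)$ and under $\mathbf P_0(\cdot|A_\varepsilon)$.

Under the latter law, along a subsequence, $(|u|,\lambda,\chi,\chi',y(u))$ converges in law to a limit $(\varrho,\lambda,\chi,\chi',X)$. Here $\varrho\ge c$ and $\lambda\ne0$. Given the other variables, $X$ is centred Gaussian with variance $\varrho^2$. Also $y(u')-\lambda y(u)\to0$. By the first inequality in (\ref{ineq}), $\bar Y'-\lambda\bar Y\to0$. Therefore, almost surely in the limit,
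\[
(\alpha+\beta'\chi')\tanh\beta'(\lambda X+h)=\lambda(\alpha+\beta\chi)\tanh\beta(X+h).
\]
For almost every value of the parameters this holds for all real $X$. Letting $X\to\infty$ identifies the prefactors, and leaves
\[
\tanh\beta'(\lambda X+h)=\sgn(\lambda)\tanh\beta(X+h).
\]
Thus $\beta'|\lambda|=\beta$ in the limit, and $t'-\sgn(\lambda)t\to0$. The second inequality in (\ref{ineq}), with $\sgn\lambda$ in place of $\lambda$, gives $|u'-\sgn(\lambda)u|\to0$. Hence $|\lambda|=1$ in the limit, and $\beta=\beta'$, a contradiction. $\Box$

\medskip
For $h=0$ we need the overlap to be nonzero beyond the ergodic line. This follows from a family of constraints involving the noise explicitly, whose first member is the identity for the internal energy found in \cite{bg}.

\begin{lemma}\label{SD}
Let $h=\Delta=0$. For every compact interval $I\subset(\beta_c,\infty)$,
\[
\liminf_{N\to\infty}\ \inf_{\beta\in I}\ \langle p_{12}^2\rangle>0 .
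\]
\end{lemma}
\pf
Suppose that $\langle p_{12}^2\rangle\to0$ along a sequence with $\beta_N\to\beta\in I$. Put $J=\Xi^T\Xi/N$ and $\tilde J=\Xi\Xi^T/N$. By the Marchenko--Pastur theorem, $N^{-1}\tr J^j$ converges in every $L^p$ to a constant $\nu_j$. Pass to a subsequence along which all the limits $\mu_j=\lim N^{-1}\langle\sigma\cdot J^j\sigma\rangle$ exist. Then $\mu_0=1$ and $0\le\mu_j\le\beta_c^{-2j}$.

Write $\sigma\cdot J^{j+1}\sigma=N^{-1}\sum_{\mu,i}\xi_i^\mu\sigma_i(\Xi J^j\sigma)_\mu$, and integrate by parts in the explicit factor $\xi_i^\mu$. This gives
\begin{equation}\label{constraints}
(1-\beta)\mu_{j+1}=\alpha\mu_j+\sum_{l=0}^{j-1}\nu_{j-l}\,\mu_l-\beta\lim\big\langle q_{12}\;m(\sigma^1)\cdot\tilde J^jm(\sigma^2)\big\rangle .
\end{equation}
The first term on the right comes from differentiating the remaining $\Xi$. The sum comes from $J^j$, whose other contributions are $O(1/N)$. The two terms containing $\beta$ come from the Boltzmann weight.

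With $\Gamma=\omega(mm^T)$ we have
\[
\Omega\big((m(\sigma^1)\cdot\tilde J^jm(\sigma^2))^2\big)=\tr(\tilde J^j\Gamma\tilde J^j\Gamma)\le\|\tilde J\|^{2j}\,\Omega(p_{12}^2).
\]
So the last term of (\ref{constraints}) vanishes. The case $j=0$ then forces $\beta<1$. For $0\le t<\beta_c^2$, the series $\mu(t)=\sum_j\mu_jt^j$ and $\nu(t)=\sum_j\nu_jt^j$ satisfy
\[
(1-\beta)(\mu-1)=t\mu(\alpha+\nu-1),\qquad \nu-1=t\nu(\alpha+\nu-1).
\]
The second equation is the same computation at $\beta=0$. Combining them gives $\mu\,(1/\nu-\beta)=1-\beta>0$.

As $t\uparrow\beta_c^2$, the quadratic equation for $\nu$ shows that $\nu\to1+\sqrt\alpha$. Then $1/\nu-\beta$ tends to $\beta_c-\beta<0$, while $\mu\ge1$. This is a contradiction. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{uniform}}\newline
Suppose that $\PP(\cN_N(D)\ge1)\to0$ along a subsequence. We first choose positive $\beta\ne\beta'$ in $D$, and a further subsequence, such that $\Sigma$ and $\Sigma'$ both differ from $\{0\}$ with positive probability. For $h\ne0$ any pair will do, by Lemma \ref{parallel}.

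For $h=0$, take $n$ points $\beta_j$ in a compact interval of $D\cap(\beta_c,\infty)$, and put $X_j=\min(\Omega^c_{\beta_j}(p_{12}^2),K^4)$. The cavity network is a network of size $N-2$ at inverse noise $\beta_j(N-2)/N$. So Lemma \ref{SD} gives $\E X_j\ge c$ for large $N$, with $c>0$ independent of $n$. Hence $\E(\sum_jX_j)^2\ge n^2c^2$. If $n\ge2K^8/c^2$, some pair $i\ne j$ has $\E X_iX_j\ge c^2/2$. Along a subsequence this pair is fixed, and it has the required property.

Condition on $G,G'$ such that the largest norms $\bar\rho=\sup_\Sigma|u|$ and $\bar\rho'=\sup_{\Sigma'}|u|$ are positive. For $v\in\ell^2$ put
\[
\rho(v)=\sup_{u\in\Sigma}|v\cdot u|,\qquad \rho'(v)=\sup_{u\in\Sigma'}|v\cdot u| .
\]
Apply Lemma \ref{parallel} with a rational $c<\min(\bar\rho,\bar\rho')/2$. It gives $\eta\in(0,1/2]$ such that $\rho'(u/|u|)\le(1-\eta)\bar\rho'$ for all $u\in\Sigma$ with $|u|>c$. Take
\[
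v=\frac u{|u|},\qquad v'=\Big(1-\frac\eta2\Big)\frac{u'}{|u'|},
\]
where $u\in\Sigma$ and $u'\in\Sigma'$ have norms close enough to $\bar\rho$ and $\bar\rho'$. Then
\begin{equation}\label{cross}
\rho(v)>\rho(v'),\qquad \rho'(v')>\rho'(v).
\end{equation}

Divide the eight quantities in (\ref{reverse}) by the cavity partition function at the corresponding temperature. They converge jointly in law. For example, $U_a(\beta)/Z^c(\beta)$ tends to
\[
2e^{\alpha\beta}\int e^{\beta^2\chi}\cosh\beta\big(\sqrt2\,y_a(u)+2h\big)\,dG(u,\chi),
\]
where $y_a,y_{a'},y_b,y_{b'}$ are independent isonormal processes.

Replace $y_a(u)$ by $y_a(u)+t\,v\cdot u$, and $y_b(u)$ by $y_b(u)+t\,v'\cdot u$. Let $t\to\infty$. By Laplace's principle, the limits of $U_a$ and $V_b$ grow at the exponential rates $\sqrt2\beta\rho(v)$ and $\sqrt2\beta\rho(v')$ at $\beta$. At $\beta'$ the rates are $\sqrt2\beta'\rho'(v)$ and $\sqrt2\beta'\rho'(v')$. The other four limits do not change. By (\ref{cross}), the shifted limits satisfy (\ref{reverse}) with probability tending to one.

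By the Cameron--Martin theorem, the unshifted limits satisfy (\ref{reverse}) with positive probability. The inequalities are strict, so along our subsequence $\liminf\PP(\text{(\ref{reverse}) holds})>0$. But by Lemma \ref{cartan} this probability is at most $4\,\PP(\cN_N(D)\ge1)$, which tends to zero. This contradiction proves the first statement.

The event that $\cN_N(D)\ge1$ for infinitely many $N$ therefore has positive probability. It is invariant under finite permutations of the independent sequences $(\xi_i^\mu)_{\mu\ge1}$. By the Hewitt--Savage law it has probability one. A countable family of discs gives the second statement. $\Box$

\section{The ergodic region}

It remains to show that the exception in Theorem \ref{uniform} is real. Let $g_1,g_2,\dots$ be independent standard real Gaussian variables. For $|t|<\alpha^{-1/2}$ define the zero-free function
\[
\mathcal B(t)=\exp\sum_{l\ge1}\Big(\frac{(\sqrt\alpha\,t)^l}{\sqrt{2l}}\,g_l-\frac{(\alpha t^2)^l}{4l}\Big).
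\]
At real noise, the following statement is a central limit theorem of the type of \cite{alr}. See \cite{bg2,cl} for such results on Hopfield models.

\begin{theorem}\label{ergodic}
Let $h=\Delta=0$ and $0\le b<\beta_c$. On some complex neighbourhood of $[0,b]$, the function $2^{-N}(1-z)^{k/2}Z_N(z)$ converges in law, for the uniform norm, to $\mathcal B(z/(1-z))$. In particular, w.h.p. $Z_N$ has no zeros there.
\end{theorem}
\pf
Let $\mathrm{Av}$ be the uniform average over $\sigma$ and over unit vectors $\zeta\in\R^k$. Put
\[
B_N(t)=e^{-kt/2}\,\mathrm{Av}\cosh\big(\sqrt{tk/N}\;\zeta\cdot\Xi\sigma\big),
\]
an entire function with $B_N(0)=1$. Let $s$ be a $\chi^2_k$ variable divided by $k$. The Hubbard--Stratonovich transformation in polar coordinates gives $2^{-N}Z_N(z)=\E_s\,e^{kzs/2}B_N(zs)$. Rescaling $s$ gives
\begin{equation}\label{radial}
2^{-N}(1-z)^{k/2}Z_N(z)=\E_s\,B_N(\vartheta s),\qquad\vartheta=\frac z{1-z}.
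\end{equation}
This holds for real $z<1$. It extends analytically to $\operatorname{Re}z<1$, because the average of the hyperbolic cosine grows at most like $e^{C_N\sqrt{|t|}}$.

Averaging over the patterns,
\[
\E\prod_{j=1}^nB_N(t_j)=\mathrm{Av}\exp\Big(k\sum_{i<j}\sqrt{t_i}\sqrt{t_j}\;q_{ij}\;\zeta^i\cdot\zeta^j\Big).
\]
The variables $\sqrt Nq_{ij}$ and $\sqrt k\,\zeta^i\cdot\zeta^j$ converge jointly to independent standard Gaussian variables. Their Laplace transforms are bounded by the Gaussian one. In particular
\[
\E|B_N(t)|^2\le(1-k|t|^2/N)^{-1/2},
\]
so $B_N$ is tight as a holomorphic function on $|t|<\alpha^{-1/2}$.

For each $n$, H\"older's inequality gives uniform integrability when the $t_j$ are small. Hence, uniformly near the origin,
\[
\E\prod_{j=1}^nB_N(t_j)\to\prod_{i<j}(1-\alpha t_it_j)^{-1/2}=\E\prod_{j=1}^n\mathcal B(t_j).
\]
So the joint moments of the Taylor coefficients of $B_N$ converge to those of $\mathcal B$. The Taylor coefficients of $\ln B_N$ are polynomials in them, so their moments converge too. The limiting moments are Gaussian and determine the law. With tightness, $B_N$ converges in law to $\mathcal B$, locally uniformly.

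Since $b/(1-b)<\alpha^{-1/2}$, we can choose $\varepsilon>0$ such that $(1+\varepsilon)|\vartheta|$ stays below $\alpha^{-1/2}$ for $z$ near $[0,b]$. As $s\to1$ in probability, the part $s\le1+\varepsilon$ of (\ref{radial}) differs from $B_N(\vartheta)$ by a quantity tending to zero uniformly, in probability.

For the remaining part we use $\E|B_N(t)|\le\exp(k(\operatorname{Im}\sqrt t)^2/2)$. For any $\eta>0$, we have $(\operatorname{Im}\sqrt\vartheta)^2\le\eta$ on a thin enough neighbourhood of $[0,b]$. The mean modulus of the remaining part is then at most $\E_s[e^{k\eta s/2};\,s>1+\varepsilon]$. This tends to zero when $\eta$ is small in terms of $\varepsilon$. The remaining part is holomorphic in $z$, so it tends to zero uniformly on a smaller neighbourhood. $\Box$

\section{Summary}

We have determined where the zeros of the analogical network approach the positive noise axis. For Gaussian patterns at positive load, and Gaussian or constant thresholds, Theorems \ref{main}, \ref{uniform} and \ref{ergodic} combine into one statement. A point $\beta\ge0$ has a complex neighbourhood that is w.h.p. free of zeros if and only if the thresholds vanish and $\beta<1/(1+\sqrt\alpha)$. The responses of a single network to the noise therefore obey uniform Cauchy bounds only in the ergodic region, and replica symmetry is not enough to ensure them.

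When the thresholds have positive variance, the number of zeros near every positive $\beta$ is of the largest possible order $N$. The same is true for the SK model in a Gaussian field.

For constant thresholds our result is weaker. We have proved that zeros appear with probability bounded away from zero, and almost surely along a sequence of sizes. We have not proved that this probability tends to one, nor that the number of zeros is of order $N$. We expect both. We also leave open the existence of a limiting density of zeros, and its rate of decay towards the real axis.

\end{document}
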